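\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the LP Formulation of Zero-Sum Repeated Bayesian Games, with a Corrected Performance Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the linear programming approach of Li, Langbort and Shamma to two-player zero-sum repeated games with finitely many types and actions, independent private types that never change, and public actions. For a finite horizon, their theorem that explicit linear programs give the value and both players' security strategies is proved in full by one telescoping sum. For the discounted game, they bound the loss of a receding horizon strategy by $2(1-\lambda)/\lambda$ times the uniform error of the $T$-stage value. An example shows that this bound is false for the algorithm printed in their March 2017 preprint. The bound is proved here, with the same constant and for all $\lambda\in(0,1)$ and $T\ge1$, after two corrections: the next regret is read from the program just solved, and the first regret is computed with horizon $T+1$. Neither correction can be omitted.
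\end{abstract}

\section{Introduction}
A player who acts repeatedly on private information also discloses it. Repeated Bayesian games \cite{AM} model this conflict. In the zero-sum case, the computational task is to find a security strategy, that is, a strategy with the best worst case payoff.

Linear programs (LPs) for zero-sum games with private types were given by Ponssard and Sorin \cite{PS}. The sequence form \cite{KM,vS} reduces their size to that of the game tree. In \cite{vS}, the opponent's best response is written as an LP, and strong duality is applied to it. Li, Langbort and Shamma \cite{LLS} obtained explicit programs for repeated Bayesian games in three steps. They prove a backward recursion for conditional security payoffs, dualize it at each history, and merge the resulting nested programs by induction. Orpa and Li \cite{OL} follow this route for stochastic games. All references to \cite{LLS} below are to the arXiv text of March 2017.

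A second line of work seeks strategies with a state of fixed size. De Meyer's dual game \cite{DM} provides such a state, made of a belief and a vector that \cite{LLS} calls the regret. Recursive formulas for dual games with private information on both sides appear in \cite{Ro,DMM,GO,OL}. In \cite{GO,OL}, the next vector is part of the solution of the current optimization problem. The same idea is known as re-solving in poker \cite{BJB,DS}, and is used for discounted one-sided games in \cite{HBKK}. The regret update of the present paper is taken from this literature.

The contribution has three parts. First, the LP theorem \cite[Theorem~2]{LLS}, which gives that paper its title, is proved at full strength together with its discounted and dual versions. The proof adds up the constraints, weighted by the opponent's probabilities. This is the verification argument familiar from Markov decision processes \cite{Pu}. Here it replaces all three steps of \cite{LLS}, and no LP is dualized.

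Second, the performance bound of \cite[Theorem~18]{LLS} is proved for a corrected algorithm, for every $\lambda\in(0,1)$ and $T\ge1$. The bound has the form of the classical estimate for greedy policies \cite{SY}. Its proof is another telescoping sum, with one lemma comparing two horizons. No recursive formula for the dual value or for worst case payoffs is needed.

Third, the corrections are shown to be necessary. Theorem~18 of \cite{LLS} is false as printed: the loss of its algorithm can equal $1-\lambda$ for every $T$.

Only two outside facts are used. A finite zero-sum game with perfect recall has a value and security strategies in behavior strategies (the theorems of von Neumann and Kuhn, see \cite{So}). The statement of the LP theorem already presupposes this. Section~III also uses that a projection of a polyhedron is a polyhedron.

Section~II treats finite horizons and Section~III the discounted game. Section~IV contains the counterexamples, and Section~V concludes.

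\section{$T$-Stage Repeated Bayesian Games}
Write $\Delta(K)$ for the set of probability vectors on a finite set $K$, $\one$ for the all-ones vector, and $\bar x$ for the sum of the coordinates of $x$. Vector inequalities are coordinatewise. The game has the following data.
\begin{itemize}
\item Players 1 and 2 have nonempty finite type sets $K,L$ and action sets $A,B$.
\item Their types $k,l$ are drawn once, independently, from $p\in\Delta(K)$ and $q\in\Delta(L)$. Each player learns only his own.
\item Player 2 pays $M(k,l,a,b)$ to player 1 at a stage with actions $a,b$. Let $M_{ab}$ be the $L\times K$ matrix of these numbers, and let $\|M\|=\max|M|$.
\end{itemize}
The actions $a_t,b_t$ of stage $t$ are chosen simultaneously and then made public. Nothing else is observed. A history $h=a_1b_1\cdots a_tb_t$ has length $|h|=t$. Behavior strategies are written $\sigma(a|k,h)$ and $\tau(b|l,h)$.

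Put $M_t=M(k,l,a_t,b_t)$, and let $\E^l$ be the expectation under $p,\sigma,\tau$ when player 2 has type $l$. The payoff of the $n$-stage game is $\sum_l q^l\gamma_n^l$, where
\[
\gamma_n^l(\sigma,\tau)=\E^l\sum_{t=1}^n\alpha\beta^{t-1}M_t .
\]
Here $(\alpha,\beta)=(1,1)$ in the undiscounted game, and $(\alpha,\beta)=(\lambda,1-\lambda)$ with $\lambda\in(0,1)$ in the truncated discounted game. The value is denoted by $V_n(p,q)$.

Let $g^l(\sigma)=\min_\tau\gamma_n^l(\sigma,\tau)$. Each type of player 2 chooses its behavior separately, so the worst case payoff of $\sigma$ is $q\cdot g(\sigma)$. In the \emph{dual game} with regret $\nu\in\R^L$, player 2 privately chooses $l$ himself and pays an extra $\nu^l$. There the worst case payoff of $\sigma$ is $\min_l(\nu^l+g^l(\sigma))$, and the value is denoted by $\tilde V_n(p,\nu)$.

\subsection{Linear programs for the security strategies}
The variables are $x_{ha}\in\R^K$ and $u_h\in\R^L$, for $|h|<n$ and $a\in A$. Set $x_\emptyset=p$ and $x_{hab}=x_{ha}$, and set $u_h=0$ when $|h|=n$. The constraints, for all $|h|<n$, are
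\begin{align}
&\sum_a x_{ha}=x_h,\qquad x_{ha}\ge0\quad\forall a\in A,\label{eq:x}\\
&u_h\le\sum_a\bigl(\alpha M_{ab}x_{ha}+\beta u_{hab}\bigr)\quad\forall b\in B.\label{eq:u}
\end{align}
The \emph{realization plan} of $\sigma$ is given by $x^k_{ha}=x^k_h\,\sigma(a|k,h)$, and it satisfies \eqref{eq:x}. Conversely, any solution of \eqref{eq:x} is the plan of
\begin{equation}\label{eq:sigma}
\sigma(a|k,h)=x^k_{ha}/x^k_h ,
\end{equation}
with arbitrary play where $x^k_h=0$.

\begin{lemma}\label{lem:sum}
Let $x$ be the plan of $\sigma$. Every solution $u$ of \eqref{eq:u} has $u_\emptyset\le g(\sigma)$, and some solution has $u_\emptyset=g(\sigma)$.
\end{lemma}
\begin{proof}
Fix $l$ and $\tau$. Put $\pi_\emptyset=1$ and $\pi_{hab}=\pi_h\tau(b|l,h)$, so that type $k$ and history $h$ occur with probability $x^k_h\pi_h$. Multiply row $l$ of \eqref{eq:u} by $\beta^{|h|}\pi_h\tau(b|l,h)$ and add over $h$ and $b$:
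\[
\sum_{|h|<n}\beta^{|h|}\pi_hu_h^l\le\gamma_n^l(\sigma,\tau)+\sum_{1\le|h|\le n}\beta^{|h|}\pi_hu_h^l .
\]
After cancellation this reads $u^l_\emptyset\le\gamma_n^l(\sigma,\tau)$, which is the first claim.

For the second, go from the longest histories to the shortest, and give each $u^l_h$ the largest value that \eqref{eq:u} allows. Let $\tau$ play at $(l,h)$ an action $b$ whose constraint is tight. Every constraint with positive weight is then an equality, so $u^l_\emptyset=\gamma^l_n(\sigma,\tau)\ge g^l(\sigma)$.
\end{proof}

\begin{theorem}\label{thm:lp}
Let $n\ge1$, $p\in\Delta(K)$, $q\in\Delta(L)$ and $\nu\in\R^L$.

(a) The value of the $n$-stage game is
\begin{equation}\label{eq:P}
V_n(p,q)=\max\{q\cdot u_\emptyset:\ \eqref{eq:x},\eqref{eq:u}\}.
\end{equation}
For every optimal solution, \eqref{eq:sigma} is a security strategy of player 1, and $u^l_\emptyset=g^l(\sigma)$ whenever $q^l>0$.

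(b) The value of the dual game is
\begin{equation}\label{eq:D}
\tilde V_n(p,\nu)=\max\{\tilde u:\ \tilde u\one\le\nu+u_\emptyset,\ \eqref{eq:x},\eqref{eq:u}\}.
\end{equation}
For every optimal solution, \eqref{eq:sigma} is a security strategy of player 1 in the dual game.

(c) $V_n(p,q)$ is also the minimum of $p\cdot w_\emptyset$ subject to
\begin{align*}
&\sum_b y_{hb}=y_h,\qquad y_{hb}\ge0\quad\forall b\in B,\\
&w_h\ge\sum_b\bigl(\alpha M_{ab}^\top y_{hb}+\beta w_{hab}\bigr)\quad\forall a\in A,
\end{align*}
for all $|h|<n$, where $y_\emptyset=q$, $y_{hab}=y_{hb}$, and $w_h=0$ when $|h|=n$. For every optimal solution, $\tau(b|l,h)=y^l_{hb}/y^l_h$, with arbitrary play where $y^l_h=0$, is a security strategy of player 2.
\end{theorem}
\begin{proof}
Let $\phi(v)=q\cdot v$ in (a) and $\phi(v)=\min_l(\nu^l+v^l)$ in (b). The program maximizes $\phi(u_\emptyset)$, and $\phi$ is nondecreasing. For feasible $(x,u)$ and $\sigma$ as in \eqref{eq:sigma}, Lemma~\ref{lem:sum} gives
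\[
\phi(u_\emptyset)\le\phi(g(\sigma))\le\text{value of the game}.
\]
The plan of a security strategy, with the second $u$ of Lemma~\ref{lem:sum}, gives equality in both places. Hence so does every optimal solution. Together with $u_\emptyset\le g(\sigma)$, this proves (a) and (b). Part (c) is (a) for the game with the players exchanged and payoff $-M$, with $w=-u$.
\end{proof}

This completes the proof of the LP theorem. The variables $x^k_{ha}$, $u^l_{hab}$ and $u^l_\emptyset$ are called $x^a_{k,h^A,h^B}$, $u^{a,b}_{l,h^A,h^B}$ and $u_{l,0}$ in \cite{LLS}. The two choices of $(\alpha,\beta)$ give Theorems~2 and~10 there. Part (b) and its version for player 2 give the programs of Theorems~4 and~14.

\subsection{Strategies with fixed-sized sufficient statistics}
For any $p\in\R^K$ with $p\ge0$, let $C_n(p)$ be the set of vectors $u_\emptyset$ that occur in solutions of \eqref{eq:x}--\eqref{eq:u}, and let $C_0(p)=\{0\}$. Three properties can be read from the constraints.
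\begin{itemize}
\item[(C1)] $C_n(cp)=c\,C_n(p)$ for $c>0$.
\item[(C2)] $C_n(0)=\{v:v\le0\}$ for $n\ge1$. Indeed $x=0$, and \eqref{eq:u} forces $u\le0$ from the longest histories backwards.
\item[(C3)] $v\in C_{n+1}(p)$ if and only if there are $x_a\ge0$ with sum $p$, and $u_{ab}\in C_n(x_a)$, such that
\begin{equation}\label{eq:root}
v\le\sum_a\bigl(\alpha M_{ab}x_a+\beta u_{ab}\bigr)\quad\forall b\in B.
\end{equation}
Indeed, the constraints at the histories starting with $ab$ are those of the $n$-stage program with $x_a$ in place of $p$.
\end{itemize}

The following algorithm stores only a belief $p_t$ and a regret $\nu_t$. Ties between optimal solutions may be broken by any fixed rule that does not use $k$.

\begin{algorithm}[Player 1, with horizons $n_1,n_2,\ldots\ge1$]\label{alg}\hfill
\begin{enumerate}
\item Solve \eqref{eq:P} with $n=n_1$. Set $p_1=p$ and $\nu_1=-u_\emptyset$.
\item At stage $t$, solve \eqref{eq:D} at $(p_t,\nu_t)$ with $n=n_t$. Let $(x,u)$ be the solution, and write $v_t=u_\emptyset$.
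\item Play $a$ with probability $x^k_a/p^k_t$, and observe $b_t$.
\item Set $p_{t+1}=x_{a_t}/\bar x_{a_t}$ and $\nu_{t+1}=-u_{a_tb_t}/\bar x_{a_t}$. If the game continues, return to step 2.
\end{enumerate}
\end{algorithm}

Optimality in step 2 shows that, for any real $d$,
\begin{equation}\label{eq:keep}
-\nu_t-d\one\in C_{n_t}(p_t)\ \Longrightarrow\ -\nu_t\le v_t+d\one,
\end{equation}
because $\tilde u=-d$ is then feasible. With $t=1$ and $d=0$ this gives
\begin{equation}\label{eq:start}
q\cdot v_1\ge V_{n_1}(p,q).
\end{equation}

\begin{lemma}\label{lem:step}
Under Algorithm~\ref{alg}, for every $\tau$, $l$ and $t$, we have $-\nu_{t+1}\in C_{n_t-1}(p_{t+1})$ almost surely, and
\begin{equation}\label{eq:step}
\E^l v^l_t\le\E^l\bigl[\alpha M_t-\beta\nu^l_{t+1}\bigr].
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from (C3) and (C1). Player 2's probabilities do not depend on $k$. So, by Bayes' rule and induction on $t$, the type $k$ has law $p_t$ given $b_t$ and the history before stage $t$, and the pair $(k,a_t)$ has law $(x^k_a)$. Take row $l$ of \eqref{eq:root} with $v=v_t$ and $b=b_t$. Drop the terms with $x_a=0$, which are nonpositive by (C2). What remains on the right is the conditional expectation of $\alpha M_t-\beta\nu^l_{t+1}$.
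\end{proof}

\begin{corollary}
With $n_t=T+1-t$, Algorithm~\ref{alg} is a security strategy in the $T$-stage game.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:step} and \eqref{eq:keep} give $-\nu_{t+1}\le v_{t+1}$ for $t<T$, and $\nu_{T+1}=0$. Adding \eqref{eq:step} with weights $\beta^{t-1}$ gives $v^l_1\le\gamma^l_T$. Now use \eqref{eq:start}.
\end{proof}

\section{$\lambda$-Discounted Repeated Bayesian Games}
From now on $\alpha=\lambda$ and $\beta=1-\lambda$, so $V_n$ is the function called $V_{\lambda,n}$ in \cite{LLS}. The discounted game has payoff $\sum_lq^l\gamma^l_\lambda$, where $\gamma^l_\lambda=\lim_n\gamma^l_n$. The stages after $n$ contribute at most $\beta^n\|M\|$ in absolute value. Hence this game has a value $V_\lambda$, and
\begin{equation}\label{eq:tail}
\|V_\lambda-V_n\|_{\sup}\le\beta^n\|M\|,
\end{equation}
the supremum being over $\Delta(K)\times\Delta(L)$.

\subsection{Comparing two horizons}
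When $n_t=T+1$ for all $t$, step 4 produces a vector that can be guaranteed in $T$ stages, while the next program has $T+1$ stages. The next lemma bounds the cost of such a change.

\begin{lemma}\label{lem:compare}
Let $m,n\ge1$ and $d\in\R$. Suppose that $V_m\le V_n+d$ on $\Delta(K)\times\Delta(L)$. Then
\begin{itemize}
\item[(i)] $v\in C_m(p)$ implies $v-d\bar p\one\in C_n(p)$, for every $p\ge0$;
\item[(ii)] $V_{m+1}\le V_{n+1}+\beta d$ on $\Delta(K)\times\Delta(L)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By (C1) and (C2) we may assume $p\in\Delta(K)$. The set $C_n(p)$ is a nonempty polyhedron, being a projection of one. It is closed under lowering coordinates, since $u_\emptyset$ occurs only on the left of \eqref{eq:u}. Its defining inequalities therefore have nonnegative normals, and \eqref{eq:P} gives
\[
C_n(p)=\{v:\ q\cdot v\le V_n(p,q)\ \ \forall q\in\Delta(L)\}.
\]
The same holds for $m$, and (i) follows.

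(ii) Take $v\in C_{m+1}(p)$ with $q\cdot v=V_{m+1}(p,q)$, and take $x_a,u_{ab}$ from (C3). By (i), $u_{ab}-d\bar x_a\one\in C_n(x_a)$. Since $\sum_a\bar x_a=1$, (C3) gives $v-\beta d\one\in C_{n+1}(p)$. Apply \eqref{eq:P}.
\end{proof}

\subsection{Performance analysis of the receding horizon strategies}
Let $\sigma^\dagger$ be Algorithm~\ref{alg} with $n_t=T+1$ for all $t$. It depends on the past only through $(p_t,\nu_t)$. Let $\tau^\dagger$ be the same strategy for player 2, defined in the exchanged game. Denote their worst case payoffs in the discounted game by $J^{\sigma^\dagger}(p,q)$ and $J^{\tau^\dagger}(p,q)$.

\begin{theorem}\label{thm:bound}
Let $\lambda\in(0,1)$ and $T\ge1$. For both $J=J^{\sigma^\dagger}$ and $J=J^{\tau^\dagger}$,
\begin{equation}\label{eq:bound}
\|J-V_\lambda\|_{\sup}\le\frac{2(1-\lambda)}{\lambda}\,\|V_T-V_\lambda\|_{\sup}.
\end{equation}
\end{theorem}
\begin{proof}
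By symmetry it suffices to treat player 1. Let $\varepsilon=\|V_T-V_\lambda\|_{\sup}$. By \eqref{eq:tail}, $V_m\le V_T+\varepsilon+\beta^m\|M\|$. Apply Lemma~\ref{lem:compare}(ii) and let $m\to\infty$ to get
\begin{equation}\label{eq:contract}
V_\lambda\le V_{T+1}+\beta\varepsilon .
\end{equation}
Thus $V_T\le V_{T+1}+d$ with $d=(1+\beta)\varepsilon$. Lemma~\ref{lem:step}, Lemma~\ref{lem:compare}(i) and \eqref{eq:keep} now give $-\nu_{t+1}\le v_{t+1}+d\one$. So \eqref{eq:step} yields, for every $\tau$ and $l$,
\[
\E^lv^l_t\le\lambda\,\E^lM_t+\beta\,\E^lv^l_{t+1}+\beta d .
\]
Add these inequalities for $t\le N$ with weights $\beta^{t-1}$. The leftover term $\beta^N\E^lv^l_{N+1}$ is at most $\beta^N\|M\|$ by Lemma~\ref{lem:sum}. Letting $N\to\infty$,
\begin{equation}\label{eq:total}
v^l_1\le\gamma^l_\lambda(\sigma^\dagger,\tau)+\beta d/\lambda .
\end{equation}
Average over $l$, and use \eqref{eq:start} and \eqref{eq:contract}:
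\[
0\le V_\lambda-J^{\sigma^\dagger}\le\beta\varepsilon+\frac{\beta(1+\beta)\varepsilon}{\lambda}=\frac{2\beta\varepsilon}{\lambda}.\qedhere
\]
\end{proof}

By \eqref{eq:tail}, the loss tends to zero geometrically in $T$.

\section{Case Study: Why Both Corrections Are Needed}
Theorem~18 of \cite{LLS} asserts \eqref{eq:bound} for Algorithm~15 of that paper. That algorithm also solves \eqref{eq:D} with horizon $T+1$ at every stage. It differs from $\sigma^\dagger$ in two places. Step 1 uses horizon $T$, and step 4 uses
\begin{equation}\label{eq:old}
\nu_{t+1}=\bigl(\nu_t+\alpha M_{a_tb_t}p_{t+1}\bigr)/\beta .
\end{equation}
Each difference alone invalidates the bound. This section is not used in the proofs above.

\subsection{The regret update}
Let $K=L=A=\{1,2\}$, let $B$ have one element, and let $p,q$ be uniform. The payoff is $0$ if $a\ne k$, it is $3$ if $a=k=l$, and it is $-1$ if $a=k\ne l$.

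\begin{proposition}
Let $\lambda\in(0,1)$ and $T\ge1$. In this game, the strategy $\sigma^\dagger$ with its regret update replaced by \eqref{eq:old} loses exactly $1-\lambda$, whether step 1 uses horizon $T$ or $T+1$. It therefore violates \eqref{eq:bound} for all large $T$.
\end{proposition}
\begin{proof}
Averaged over $l$, a stage pays $1$ if $a=k$ and $0$ otherwise. So $V_\lambda(p,q)=1$, and the only optimal $n$-stage plan always plays $a=k$. It has $g=(1-\beta^n)\one$, so $\nu_1$ is a multiple of $\one$. Since $\min_lg^l\le q\cdot g$, this plan is also the only optimal one in \eqref{eq:D} at stage 1. Hence $a_1=k$.

By symmetry assume $k=1$, and put $D_t=\nu^1_t-\nu^2_t$. Then $p_2=(1,0)$ and $D_2=4\lambda/\beta>0$. Suppose that $p_t=(1,0)$ and $D_t>0$. A plan giving total discounted weight $z$ to action 1 has $g=(3z,-z)$, and its worst case payoff in the dual game is $\nu^2_t-z$. So $z=0$, $a_t=2$, $p_{t+1}=p_t$ and $D_{t+1}=D_t/\beta>0$.

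Thus every stage after the first pays $0$, and the total payoff is $\lambda$. The right side of \eqref{eq:bound} is at most $6\beta^{T+1}/\lambda$ by \eqref{eq:tail}.
\end{proof}

With $\alpha=\beta=1$, the same argument shows that the finite horizon Algorithm~6 of \cite{LLS} earns $1$ in a game of value $T$.

The cause is that \cite{LLS} identifies $\tilde V_{T+1}(p_t,\nu_t)$ with
\begin{equation}\label{eq:rec}
\max_{(x_a)}\ \min_b\ \beta\sum_a\bar x_a\,\tilde V_T(p^+_a,\nu^+_{ab}),
\end{equation}
where $p^+_a=x_a/\bar x_a$ and $\nu^+_{ab}$ is given by \eqref{eq:old}. This expression minimizes over $l$ separately after each $a$, whereas player 2 must fix $l$ before seeing $a$.

The stage strategy is also described in \cite{LLS} as a maximizer of \eqref{eq:rec}. That reading fails too: for $\lambda>2/3$ and every $T$, it earns at most $\lambda$ in this game. To see this, let $e$ be the probability that $a_1\ne k$. If $e>1/2$, the payoff is at most $\lambda/2+\beta<\lambda$. If $e\le1/2$ and $a_1=1$, then $p^1_2\ge1/2$, so $D_2\ge2\lambda/\beta>4$. The inequality $D_t>4$ persists whatever is played, since $D_{t+1}\ge(D_t-4\lambda)/\beta$. At all such states $\tilde V_T(p,\nu)=\nu^2+3(1-\beta^T)p^2$, the superscript $2$ denoting a coordinate. The objective in \eqref{eq:rec} is then a constant plus $\lambda(3x^2_2-x^1_1)$, so action 2 is played forever. Symmetrically, $a_1=2$ is followed by action 1 forever. The payoff is $\lambda(1-e)+\beta e\le\lambda$.

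\subsection{The initial regret}
Let $K$ and $B$ have one element each, let $L=A=\{1,2\}$, and let $q=(2/3,1/3)$. The payoff is $1$ if $a=l$ and $0$ otherwise.

\begin{proposition}
In this game, the strategy $\sigma^\dagger$ with horizon $T$ in step 1 violates \eqref{eq:bound} for every $T\ge1$, provided that $\lambda^2>12(1-\lambda)$.
\end{proposition}
\begin{proof}
At a prior $q'$ the $n$-stage value is $(1-\beta^n)\max_lq'^{\,l}$. Hence $\|V_T-V_\lambda\|_{\sup}=\beta^T$ and $V_T\le V_{T+1}$. Step 1 gives $\nu_1=-(1-\beta^T,0)$. The vectors $g$ of the $(T+1)$-stage game are the nonnegative ones with sum $1-\beta^{T+1}$. So step 2 equalizes the two coordinates of $\nu_1+v_1$ at $\lambda\beta^T/2$.

The derivation of \eqref{eq:total} does not use the choice of $\nu_1$, and here it applies with $d=0$. For $l=2$ it shows that action 2 has total discounted weight at least $\lambda\beta^T/2$. The loss is one third of that weight, and $\lambda\beta^T/6>2\beta^{T+1}/\lambda$.
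\end{proof}

\section{Conclusion}
The LP formulation of a finite repeated Bayesian game follows from a weighted sum of its constraints. The variables of the same program supply the regret for the next stage. With this update, and with horizon $T+1$ from the start, the receding horizon strategies satisfy the bound announced in \cite{LLS}. The programs solved at each stage have the same size as there, which in general remains exponential in $T$.

\end{document}
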